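# Tight Worst Case Analysis of Long-Step Barrier Algorithms for Two Stage Stochastic and Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehrotra and Ozevin [9] bounded the number of Newton steps of their long-step weighted barrier decomposition algorithm by $O(K(n+\hat n)\ln(\mu_0/\epsilon))$ for $K$ equally likely scenarios. They removed the dependence on $K$ under a probabilistic assumption. We show that the unconditional bound is attained, both with damped Newton steps and with exact line search. A single reduction of the barrier parameter by a fixed factor can require $\Omega(K)$ steps, although the first stage is two dimensional and the recourse is simple. The whole bound is attained for $n=4$ when $\ln(\mu_0/\epsilon)$ is at most a small multiple of $\hat n$.

The construction also gives a linear program with two variables and $m$ inequalities on which the classical large-update barrier method needs $\Omega(m)$ steps from the central path. Finally, we show that the $O(m\ln(\mu_0/\epsilon))$ bound for the primal-dual long-step method is attained with five variables, for any choice of step lengths. This last result assumes a fixed wide neighborhood, centering parameters bounded away from one, and $\ln(\mu_0/\epsilon)$ at most a small multiple of $\sqrt m$.

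**Key Words:** Two stage stochastic programming, barrier decomposition, long-step interior point methods, Newton's method, lower bounds

## 1. Introduction

Zhao [17] analyzed a log-barrier decomposition algorithm for two stage stochastic linear programs (TSSLP). Mehrotra and Ozevin [10] obtained better computational results by weighting the second stage barriers with the scenario probabilities. Their analysis [9] of this weighted barrier decomposition algorithm (WBDA) gives $O(\sqrt{K(n+\hat n)}\ln(\mu_0/\epsilon))$ Newton steps for the short-step version and $O(K(n+\hat n)\ln(\mu_0/\epsilon))$ for the long-step version. Here $n$ and $\hat n$ are the numbers of first and second stage variables. If a certain random matrix is self-concordant, its self-concordance parameter replaces $K$.

Two questions remain. Is the dependence on $K$ real, given that the Newton steps are taken in a space whose dimension does not grow with $K$? Can the long-step algorithm, which is the faster one in practice, be slower than the short-step algorithm? The second question is older than WBDA. For linear programs with $m$ inequalities, the long-step barrier method [5; 6] and the long-step primal-dual method [7; 16] have bounds proportional to $m$, whereas short steps give $\sqrt m$.

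We answer both questions affirmatively. For WBDA we treat the damped step, which is used in the analysis of [9], and exact line search. With either rule, reducing $\mu$ to $\gamma\mu$ can cost $\Omega((1-\gamma)^2K)$ steps. For fixed $\gamma$ and $\ln(\mu_0/\epsilon)$ up to a small multiple of $\hat n$, the total can be $\Omega(K\hat n\ln(\mu_0/\epsilon))$. With countably many scenarios and without relatively complete recourse, exact line search can converge to the wrong point. For the primal-dual method in a fixed wide neighborhood, with centering parameters bounded away from one, we prove that $\Omega(m\ln(\mu_0/\epsilon))$ iterations can be necessary, for $\ln(\mu_0/\epsilon)$ up to a small multiple of $\sqrt m$.

The closest earlier work is by Powell [13]. He showed that Karmarkar's algorithm, from a suitable starting point, can take a number of iterations linear in $m$ on a polygon, moving much as the simplex method does. A semi-infinite version of that example is discussed by Vanderbei [15]. The idea of making an interior method walk along a polygon is Powell's, and Section 4.1 uses it. Our additional tasks are to reach this behavior from the central path, to produce it with damped steps, and to repeat it over many updates. Bertsimas and Luo [3] proved related tightness results for potential reduction algorithms.

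For long-step primal-dual methods, Todd and Ye [14] proved a lower bound of order $m^{1/3}$. Deza, Nematollahi and Terlaky [4] used repeated constraints, as we do, to approach the $\sqrt m$ bound. Tropical constructions [1; 2] rule out strongly polynomial path following. An argument that applies to all path following methods cannot exceed $\sqrt m\ln(\mu_0/\epsilon)$, because short steps attain this bound. To our knowledge, the results below are the first to show that the long-step path following bounds are of the right order. They are statements about algorithms and not about problems: adaptive weights [8] reduce the dependence on $m$ to a polylogarithm.

Section 2 describes the algorithms and states the theorems. Section 3 gives the properties of a polygonal barrier, and Section 4 follows Newton's method along it. Section 5 constructs the stochastic programs. Section 6 treats the primal-dual method. Appendix A shows how to obtain complete recourse.

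## 2. Barrier Formulations and Algorithms

### 2.1 Assumptions and Notation

The weighted barrier function of a TSSLP is

$$\eta(\mu,x)=c^Tx-\mu\sum_{i=1}^n\ln x_i+\mathbb E[\rho^\xi(\mu,x)],\qquad Ax=b,$$

$$\rho^\xi(\mu,x)=\min\Big\{{p^\xi}^Ty-\mu\sum_{j=1}^{\hat n}\ln y_j\ :\ W^\xi y=h^\xi-T^\xi x\Big\}.$$

Its minimizer is denoted by $x(\mu)$. In all our stochastic programs the first stage feasible set is bounded, and the second stage problems are primal and dual strictly feasible on the domain of $\eta$.

For $K$ equally likely scenarios, $F=K\eta(\mu,\cdot)/\mu$ is a standard self-concordant function [9, Lemma 7.2]. Let $d$ be its Newton direction at $x$ and let $\lambda=(d^T\nabla^2F(x)d)^{1/2}$. We call $x$ *central* if $\lambda\le1/6$. This is the proximity measure of [9, Lemma 8.1], including its factor $K$. By [11, Section 4.1], a central point satisfies

$$F(x)-\min F\le1,\qquad \|x-x(\mu)\|_{\nabla^2F(x(\mu))}\le1/4. \tag{2.1}$$

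### 2.2 The Weighted Barrier Decomposition Algorithm

The input consists of $\gamma\in(0,1)$, $\epsilon>0$, $\mu=\mu_0$ and a central point $x$.

**Step 1.** While $x$ is not central, replace $x$ by $x+td$, using one of the following rules throughout.

- *Rule D (damped step):* $t=1/(1+\lambda)$.
- *Rule E (exact line search):* $t$ minimizes $\eta(\mu,x+td)$.

**Step 2.** If $\mu\le\epsilon$, stop. Otherwise replace $\mu$ by $\gamma\mu$ and go to Step 1.

For $\gamma\ge1/2$, the standard analysis [12] bounds the length of Step 1 by $O(1+(1-\gamma)^2K(n+\hat n))$ under either rule.

### 2.3 The Lower Bounds

**Theorem 2.1** *There is an absolute constant $c_0>0$ with the following property. Let $\gamma\in(0,1)$ and $(1-\gamma)^2K\ge1/c_0$. Then there is a TSSLP with $n=4$, $\hat n=2$, simple recourse and $K$ equally likely scenarios on which the following holds, under either rule and from any point that is central for $\mu_0=1$. None of the first $c_0(1-\gamma)^2K$ iterates after the update to $\mu=\gamma$ is central, and each satisfies*

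$$\eta(\gamma,x)-\min\eta(\gamma,\cdot)\ge c_0\gamma(1-\gamma)^2. \tag{2.2}$$

*The logarithmic barrier method needs the same number of steps on a linear program with two variables and at most $5K$ inequalities.*

**Theorem 2.2** *For each $\gamma\in(0,1)$ there is $c_\gamma>0$ with the following property. Let $K\ge1$ and $1\le\ln(\mu_0/\epsilon)\le c_\gamma\hat n$. Then there is a TSSLP with $n=4$, relatively complete recourse and $K$ equally likely scenarios with $\hat n$ variables each, on which WBDA takes at least $c_\gamma K\hat n\ln(\mu_0/\epsilon)$ Newton steps under either rule.*

**Theorem 2.3** *For each $\gamma\in(0,1)$ there is a TSSLP with $n=4$, $\hat n=1$ and countably many scenarios, without relatively complete recourse, such that $x(1)$ and $x(\gamma)$ are interior points and the following holds. Newton's method with exact line search for $\eta(\gamma,\cdot)$, started at $x(1)$, converges to a boundary point, and all its iterates satisfy (2.2).*

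For the last theorem consider $\min\{c^Tx: s=Ax-b\ge0\}$ with $m$ inequalities, and its dual constraints $A^Ty=c$, $y\ge0$. At a strictly feasible pair put $\mu=s^Ty/m$. A primal-dual iteration chooses $\sigma$, solves

$$\Delta s=A\Delta x,\qquad A^T\Delta y=0,\qquad y_i\Delta s_i+s_i\Delta y_i=\sigma\mu-s_iy_i, \tag{2.3}$$

and moves along this direction with a step length $t\in[0,1]$. The long-step method keeps all iterates strictly feasible and in the wide neighborhood $\{s_iy_i\ge\nu\mu\text{ for all }i\}$. If $\sigma$ stays in a compact subinterval of $(0,1)$ and $t$ is maximal, it needs $O(m\ln(\mu_0/\epsilon))$ iterations [16, Chapter 5].

**Theorem 2.4** *For $\nu,\bar\sigma\in(0,1)$ there is $c_1>0$ with the following property. Let $1\le L\le c_1\sqrt m$. Then there are a linear program with five variables and $m$ inequalities, and a point on its central path, from which every sequence of iterations (2.3) that uses $\sigma\in[0,\bar\sigma]$ and stays in the wide neighborhood needs at least $c_1mL$ iterations to reduce $\mu$ by the factor $e^{L}$.*

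## 3. Properties of a Polygonal Barrier

In Sections 3–5, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants. We fix a sufficiently small $\tau>0$, and then a sufficiently small $\kappa>0$ depending on $\tau$. The number $\Lambda$ is sufficiently large depending on both.

### 3.1 Two Walls

Write $x=(u,v)$. A *wall* is a family of tangents to the parabola $v=u^2/2$, with slopes $a_i$ and weights $\pi_i$. Its slacks and barrier are

$$s_i(x)=v-a_iu+\tfrac12a_i^2=(v-\tfrac12u^2)+\tfrac12(a_i-u)^2,\qquad \phi=-\sum_i\pi_i\ln s_i .$$

We use two walls.

- The *finite wall* has $a_i=(i/J)^{1/3}$ and $\pi_i=1/\Lambda$ for $0\le i\le J=\lfloor\kappa\Lambda\rfloor$.
- The *infinite wall* has $a_i=(1-2^{-i})/2$ and $\pi_i=\kappa4^{-i}$ for $i\ge0$, and one extra side with slope $1$ and weight $\kappa$.

In both cases $s_0=v$. Put $\delta_j=a_{j+1}-a_j$, so that

$$s_j-s_{j+1}=\delta_j\,(u-a_j-\delta_j/2). \tag{3.1}$$

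For the finite wall we only consider indices $j\le J/4$, and we have $1/\delta_j=J(a_j^2+a_ja_{j+1}+a_{j+1}^2)$. Direct calculation gives, for both walls,

$$\begin{gathered}1\le\frac{\delta_j}{\delta_{j+1}}\le4,\qquad 1\le\frac{\pi_j}{\pi_{j+1}}\le4,\qquad \pi_j\le4\kappa\delta_j,\\ \pi_0\le16\kappa\delta_0^2,\qquad \sum_{i\ne0}\frac{\pi_i}{a_i^2}=O(\kappa).\end{gathered} \tag{3.2}$$

Given $j$, the symbol $\sum'$ denotes summation over all sides except $j$ and $j+1$.

**Lemma 3.1** *Let $x$ be feasible with $a_j\le u\le a_{j+1}$.*

*(i) For $i\notin\{j,j+1\}$ we have $|a_i-u|\ge\delta_j/4$ and $s_i\ge(a_i-u)^2/6$.*

*(ii) $\sum'\pi_i(a_i-u)^{-2}=O(\kappa/\delta_j)$. For the finite wall, $\sum'(a_i-u)^{-2}=O(J+J^2u^4)$.*

*(iii) If $\min(s_j,s_{j+1})\le\delta_j^2$ and $|a-u|\le\delta_j$, then $\sum'\pi_i(a_i-a)/s_i=O(\kappa)$.*

**Proof.** The first claim of (i) follows from (3.2). Let $k$ be the one of $j,j+1$ that is nearer to $i$. Then $|a_k-u|\le\frac45|a_i-u|$, so $s_i\ge s_i-s_k\ge\frac9{50}(a_i-u)^2$.

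We prove (ii) together with

$$\textstyle\sum'\pi_i/(a_i-u)=O(\kappa). \tag{3.3}$$

For the infinite wall, $|a_i-u|\ge\delta_i$, and the distance to the extra slope is at least $1/2$. Hence $\sum'\pi_i/|a_i-u|=O(\kappa)$, which gives both claims.

For the finite wall put $z=Ju^3\in[j,j+1]$. Then

$$\frac1{a_i-u}=\frac{3Ju^2}{i-z}+r_i,\qquad 0\le r_i=\frac{a_i+2u}{a_i^2+a_iu+u^2}\le\frac2{\max(a_i,u)} .$$

The index $0$ occurs in $\sum'$ only if $u\ge a_1$. Thus $\sum'r_i$ and $\sum'r_i^2$ are $O(J)$. Since $\sum'(i-z)^{-2}=O(1)$ and $Ju^2\le1/\delta_j$, part (ii) follows. Moreover,

$$\textstyle\sum'(i-z)^{-1}=\ln\frac{J}{j+1}+O(1),\qquad 0\le u^2\ln\frac J{j+1}\le3u^2\ln\frac1u=O(1).$$

This proves (3.3).

In (iii), the height $\zeta=v-u^2/2$ satisfies $|\zeta|\le\delta_j^2$, and

$$\frac{a_i-a}{s_i}=\frac2{a_i-u}-\frac{2\zeta}{(a_i-u)s_i}+\frac{u-a}{s_i}.$$

Multiply by $\pi_i$ and sum. The first sum is bounded by (3.3), and the other two by (i) and (ii). □

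### 3.2 The Smooth Part of the Objective

The functions before and after the update of $\mu$ will be multiples of

$$f^0=G^0+\phi,\qquad f=G+\phi .$$

Here $G^0$ and $G$ are smooth convex functions on an open convex set containing $\mathcal S=[-2,1]\times[0,1]$. Subscripts denote partial derivatives. We require the following on $\mathcal S$.

**G1** $\ \frac12\le-G_u\le\frac32$ and $|G_v-\tau|\le\tau/10$.

**G2** $\ |G^0_v-4\tau|\le\tau/10$. Also $G^0_u\le-\frac1{100}$ if $u=-\frac54$, and $G^0_u\ge\frac1{100}$ if $u=-\frac34$.

**G3** $\ \nabla^2G\succeq\operatorname{diag}(\frac1{20},0)$, $G_{uu}\le1$ and $|G_{uv}|+G_{vv}\le10\tau^2$. The same holds for $G^0$.

For the finite wall we also assume that $\Lambda f^0$ and $\Lambda f$ are standard self-concordant functions. We call $x$ a *starting point* if

$$-\tfrac32\le u\le-\tfrac12,\qquad 2\tau\le\pi_0/v\le7\tau .$$

**Lemma 3.2** *The minimizer of $f^0$ is a starting point. For the finite wall, so is every point that is central for $\Lambda f^0$.*

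**Proof.** If $u\le-1/2$ and $v>0$, then $s_i\ge a_i/2$ for $i\ne0$. By (3.2),

$$\phi+\pi_0\ln v\ \text{ has gradient and Hessian }O(\kappa)\text{ when }u\le-\tfrac12. \tag{3.4}$$

Together with G2, this shows that $\nabla f^0$ has a positive outward component on each side of the rectangle $[-\frac54,-\frac34]\times[\frac{\pi_0}{5\tau},\frac{\pi_0}{3\tau}]$. So the minimizer $(u^*,v^*)$ lies inside the rectangle. By (2.1) and G3, a central point satisfies $|v-v^*|\le v^*/4$ and $|u-u^*|=O(\Lambda^{-1/2})$. □

**Lemma 3.3** *If $x\in\mathcal S$ is feasible and $u\le3/4$, then $f(x)\ge f(1,1)+1/10$.*

**Proof.** By G1, $G(x)-G(1,1)\ge\frac18-2\tau$. All slacks are at most $4$ on $\mathcal S$ and at least $1/2$ at $(1,1)$. The total weight of the wall is $O(\kappa)$. □

## 4. Newton's Method along the Wall

### 4.1 Exact Line Search

We say that a feasible point $x\in\mathcal S$ *grazes side $j$* if $u\le a_j$ and the Newton direction of $f$ at $x$ is a positive multiple of $(1,a_j+\beta)$, where

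$$\beta\ge0,\qquad s_j(x)\ge\pi_j\delta_j/3,\qquad s_j(x)+\beta(a_{j+1}-u)\le\delta_j^2/100. \tag{4.1}$$

**Lemma 4.1** *Every starting point grazes side $0$.*

**Proof.** Put $g=-\nabla f$ and $H=\nabla^2f$. By G1, G3 and (3.4),

$$\tfrac13\le g_u\le2,\quad \tfrac\tau2\le g_v\le7\tau,\quad \tfrac1{20}\le H_{uu}\le2,\quad |H_{uv}|\le11\tau^2,\quad H_{vv}\ge\frac{4\tau^2}{\pi_0}.$$

The Newton direction is a positive multiple of $(H_{vv}g_u-H_{uv}g_v,\ H_{uu}g_v-H_{uv}g_u)$. The first entry is at least $\tau^2/\pi_0$, and the second lies in $(0,15\tau]$. Hence $0<\beta\le15\pi_0/\tau$. Since $\pi_0/(7\tau)\le s_0\le\pi_0/(2\tau)$ and $\pi_0\le16\kappa\delta_0^2$, we obtain (4.1). □

**Lemma 4.2** *If $x$ grazes side $j$, then Rule E gives a point $x^+$ that grazes side $j+1$ and satisfies $u^+>a_j$.*

**Proof.** Write $\delta=\delta_j$. By (4.1), $\beta\le\delta/100$.

*The line search.* Parametrize the Newton ray by $u$. The slacks $s_i$ with $i\le j$ do not decrease along it. For $u\le a_{j+1}$, the slack $s_{j+1}$ is the smallest of the remaining ones. By (3.1) and (4.1), $s_{j+1}\ge\delta^2/2$ at $u=a_j$, and $s_{j+1}$ vanishes at some $\bar u\le a_j+0.51\delta$. So the ray is feasible until $\bar u$, and this part of it lies in $\mathcal S$.

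For $a_j\le u<\bar u$, Lemma 3.1(iii) shows that the derivative of $f$ along the ray is

$$G_u+(a_j+\beta)G_v-\frac{\pi_j\beta}{s_j}+\frac{\pi_{j+1}(\delta-\beta)}{s_{j+1}}+O(\kappa). \tag{4.2}$$

At $u=a_j$ the fourth term is $O(\kappa)$, so (4.2) is negative there. Hence $a_j<u^+<\bar u$, and (4.2) vanishes at $x^+$. From now on all quantities are evaluated at $x^+$.

By G1 the fourth term of (4.2) is at least $1/3$, so $s_{j+1}\le3\pi_{j+1}\delta\le12\kappa\delta^2$. Then (3.1) gives $u^+\ge a_j+\delta/4$, and therefore

$$s_j\ge\max\{\beta\delta/4,\ \pi_j\delta/3\}. \tag{4.3}$$

The third term of (4.2) is thus $O(\kappa)$, and the fourth is at most $2$. We conclude that

$$\pi_{j+1}\delta/3\le s_{j+1}\le3\pi_{j+1}\delta. \tag{4.4}$$

*The next direction.* Use the basis $e_1=(1,a_{j+1})$, $e_2=-(1,a_j)$. The vector $e_1$ increases $s_j$ at rate $\delta$ and fixes $s_{j+1}$, while $e_2$ does the reverse. Put $g_k=-\nabla f^Te_k$ and $H_{kl}=e_k^T\nabla^2fe_l$.

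By G1 and Lemma 3.1(iii), $g_1>0$. The previous direction is a multiple of $\beta e_1-(\delta-\beta)e_2$, and it is orthogonal to $\nabla f$. Hence

$$g_2=g_1\beta/(\delta-\beta)\ge0.$$

Let $R=1+\kappa/\delta$. Lemma 3.1, G3 and (4.4) give

$$H_{11}=\frac{\pi_j\delta^2}{s_j^2}+O(R),\qquad H_{22}\ge\frac1{9\pi_{j+1}},$$

$$0\le-H_{12}=\sum{}'\,\frac{\pi_i(a_i-a_j)(a_i-a_{j+1})}{s_i^2}-e_1^T\nabla^2G\,e_2=O(R).$$

The sign holds because no slope lies between $a_j$ and $a_{j+1}$, and because $G_{uu}$ dominates the other entries of $\nabla^2G$.

The Newton direction is a positive multiple of $(H_{22}g_1-H_{12}g_2)e_1+(H_{11}g_2-H_{12}g_1)e_2$. It is therefore a positive multiple of $e_1+\varrho e_2$, where

$$0\le\varrho\le\frac{|H_{12}|+2H_{11}\beta/\delta}{H_{22}}=O\Big(\pi_jR+\frac{\pi_j^2\delta\beta}{s_j^2}\Big)=O(\kappa).$$

The last step uses (3.2) and the product of the two bounds in (4.3). The new slope is $a_{j+1}+\beta^+$ with $\beta^+=\varrho\delta/(1-\varrho)=O(\kappa\delta)$. Together with (4.4) and (3.2), this gives (4.1) for $j+1$. □

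### 4.2 Damped Steps

In this section the wall is finite and $F=\Lambda f$. Damped steps do not run into the boundary. They are drawn toward it by a second order error that always has the same sign. We measure this effect by

$$N(x)=\sum_i\frac1{s_i(x)},\qquad \Theta(u)=\max\{\tau\Lambda/2,\ \ bJ^2\max(u,0)^4\}.$$

Given $u\le1/2$, choose $j$ with $a_j\le u\le a_{j+1}$, or $j=0$ if $u<0$. We fix an absolute constant $b\ge400$ such that $\sum'1/s_i\le\Theta(u)/2$ at every feasible point with $u\le1/2$. This is possible by Lemma 3.1 for $u\ge0$. For $u<0$ it follows from $s_i\ge a_i^2/2$ and (3.2). Consequently,

$$N(x)\ge\Theta(u)\quad\text{implies}\quad\min(s_j,s_{j+1})\le4/\Theta(u). \tag{4.12}$$

For $j\ge1$ we have $1/(5Ju^2)\le\delta_j\le1/(Ju^2)$. In that case (4.12) and (3.1) show that $N\ge\Theta$ also implies

$$s_j,\ s_{j+1}\le\delta_j^2. \tag{4.13}$$

**Lemma 4.3** *Apply Rule D from a starting point. As long as $u\le1/2$, the iterates lie in $\mathcal S$ and satisfy $N\ge\Theta(u)$ and $u\ge-7/4$. Each step from such an iterate has length $O(\Lambda^{-1/2})$. If $u\ge1/4$, it changes $u$ by at most $32/J$.*

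**Proof.** At a starting point, $N\ge1/v\ge2\tau\Lambda$. Suppose that an iterate $x$ satisfies $N\ge\Theta(u)$ and $-7/4\le u\le1/2$. Then $x\in\mathcal S$ by (4.12). Put $p_i=\nabla s_i^Td/s_i$, so that

$$\lambda^2=\sum_ip_i^2+\Lambda d^T\nabla^2G\,d,\qquad |tp_i|<1 .$$

*Size of the step.* By G3, $|d_u|=O(\lambda/\sqrt\Lambda)$. By (4.12), $|d_v|\le|d_u|+8\lambda/(\tau\Lambda)$. Thus $\|d\|=O(\lambda/\sqrt\Lambda)$ and $\|td\|=O(\Lambda^{-1/2})$. Also

$$\lambda^2=-\Lambda\nabla G^Td+\sum_ip_i=O(\sqrt\Lambda\,\lambda),$$

so $\|d\|=O(1)$. If $u\ge1/4$, then (3.1) and (4.13) give

$$|td_u|=\frac{t\,|s_jp_j-s_{j+1}p_{j+1}|}{\delta_j}\le2\delta_j\le\frac{32}J .$$

Rule D decreases $f$. We have $\phi\le O(\kappa)$ at the starting point and $\phi\ge-O(\kappa)$ on $\mathcal S$. If $u^+<-7/4$, then $x^+\in\mathcal S$, and by G1 the value $G(x^+)$ would exceed the initial value of $G$ by at least $\frac18-2\tau$. This is impossible, so $u^+\ge-7/4$.

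*The change of $N$.* The second row of the Newton system reads

$$\sum_ip_i/s_i=N-\Lambda\big(G_v+(\nabla^2G\,d)_v\big).$$

By G1, G3 and $\|d\|=O(1)$, the expression in parentheses is at least $\tau/2$. Since $1/(1+z)\ge1-z+z^2/2$ for $|z|<1$, we obtain

$$N^+\ge(1-t)N+t\,\frac{\tau\Lambda}2+\frac{t^2}2\sum_i\frac{p_i^2}{s_i}. \tag{4.14}$$

In particular $N^+\ge\tau\Lambda/2$. It remains to consider the case $\Theta(u^+)>\tau\Lambda/2$.

In this case $u^+\ge\Lambda^{-1/4}$. Hence $j\ge1$, and both $\Theta(u)$ and $\Theta(u^+)$ equal $(1+O(\Lambda^{-1/4}))\,bJ^2u^4$. Write $\delta=\delta_j$. Then $\Theta(u)$ is of order $\delta^{-2}$, and $\Lambda\delta^2=O(1/\tau)$.

No slack more than doubles in one step. So if $N\ge4\Theta(u)$, then $N^+\ge2\Theta(u)\ge\Theta(u^+)$. Assume now that $N<4\Theta(u)$. By (4.13), $s_j$ and $s_{j+1}$ are both of order $\delta^2$. For a vector $z$ define

$$|z|_*^2=(\nabla s_j^Tz/s_j)^2+(\nabla s_{j+1}^Tz/s_{j+1})^2 .$$

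By (3.1), $\|z\|=O(\delta|z|_*)$. For $i\notin\{j,j+1\}$ it follows that

$$\nabla s_i^Tz=\nabla s_j^Tz-(a_i-a_j)z_u=O(\delta\,|a_i-u|\,|z|_*).$$

Lemma 3.1 and G3 now give

$$z^T\nabla^2F\,z=O\big(1+\delta^2(J+J^2u^4+\Lambda)\big)|z|_*^2=O(|z|_*^2/\tau). \tag{4.15}$$

First take $z=(1,u)$. Then $|z|_*=O(1/\delta)$. By G1, Lemma 3.1(iii) and $1/\delta\le3J$, we have $-\nabla F^Tz\ge\Lambda/3$. Therefore

$$\lambda\ge\frac{-\nabla F^Tz}{(z^T\nabla^2Fz)^{1/2}}=\Omega(\sqrt\tau\,\Lambda\delta)=\Omega(\sqrt\tau/\kappa).$$

So $t=O(\kappa/\sqrt\tau)$ and $t\lambda\ge1/2$.

Next take $z=d$ in (4.15). This gives $t^2(p_j^2+p_{j+1}^2)=\Omega(\tau)$, so the last term of (4.14) is $\Omega(\tau N)$. Hence

$$N^+\ge\big(1-O(\kappa/\sqrt\tau)+\Omega(\tau)\big)N\ge\Theta(u^+),$$

because $\kappa$ is small and $\Lambda$ is large. □

**Proposition 4.1** *For the finite wall, under either rule, the first $J/160$ iterates from a starting point satisfy $f(x)\ge\min f+1/10$. None of them is central for $\Lambda f$.*

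**Proof.** Under Rule E the $k$th iterate has $u\le a_k$, by Lemmas 4.1 and 4.2, and $a_k\le1/2$ for $k\le J/8$. Under Rule D, Lemma 4.3 shows that the first iterate beyond $u=1/4$ has $u\le0.3$. At least $J/160$ further steps are needed to pass $u=1/2$. Now apply Lemma 3.3 and (2.1). □

## 5. Lower Bounds for the Weighted Barrier Algorithms

### 5.1 A Single Update

Put $\omega=(1-\gamma)/10$. The four first stage variables are the slacks of a rectangle in the $(u,v)$-plane:

$$x_1=1+\frac\omega5(u+1),\qquad x_2=1-\frac{\omega(2+\gamma)}{10}(u+1),$$

$$x_3=1+\tau\omega v,\qquad x_4=1-\frac{\tau\omega(14-\gamma)}{10}v .$$

They satisfy two linear equations. Newton's method is affine invariant, so we may work with $(u,v)$. Let $B=-\sum_{i=1}^4\ln x_i$, and define

$$\ell=-\frac{\omega\gamma}{10}(u+3\tau v),\qquad G^0=\frac{B+\ell}{\omega^2},\qquad G=\frac{B+\ell/\gamma}{\omega^2}. \tag{5.1}$$

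A calculation gives $\nabla G^0(-1,0)=(0,4\tau)$ and $\nabla G(-1,0)=(-1,\tau)$. The two functions have the same diagonal Hessian. On $\mathcal S$ it satisfies $0.07\le G_{uu}\le0.15$ and $G_{vv}\le4\tau^2$. Hence G1–G3 hold. They continue to hold if we add to $G^0$ and $G$ convex functions whose gradients and Hessians have norm at most $\tau^2$ on $\mathcal S$.

**Proof of Theorem 2.1.** Take the finite wall with $\Lambda=\omega^2K$, and let $\ell$ be the first stage cost. For $0\le i\le J$, scenario $i$ has one variable, zero cost, and the constraint $y=s_i(x)$. The remaining scenarios have the constraint $y=1$. Then

$$K\eta(1,\cdot)=\Lambda f^0,\qquad K\eta(\gamma,\cdot)/\gamma=\Lambda f .$$

Lemma 3.2 and Proposition 4.1 give the assertions for this program. Lemma A.1 transfers them to simple recourse.

The two displayed functions are also the ordinary logarithmic barrier functions of a linear program in $(u,v)$. Its constraints are the $J+1$ sides of the wall and $K$ copies of each side of the rectangle. This proves the last claim. □

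**Proof of Theorem 2.3.** Use the infinite wall. Give the scenario $y=s_i(x)$ probability $\omega^2\pi_i$, and give the remaining probability to the scenario $y=1$. Then $\eta(1,\cdot)=\omega^2f^0$ and $\eta(\gamma,\cdot)=\gamma\omega^2f$. By Lemma 3.2, $x(1)$ is a starting point.

The function $f$ is infinite on the boundary of its domain, except on the part of the limiting side $v=u/2-1/8$ with $1/2\le u\le3/4$. Lemma 3.3 excludes a minimizer there, so $x(\gamma)$ is interior.

By Lemmas 4.1 and 4.2, the $k$th iterate has $a_{k-1}<u\le a_k$ and $s_k\le\delta_k^2/100$. The iterates therefore converge to $(1/2,1/8)$. Lemma 3.3 gives (2.2). □

### 5.2 Repeated Updates

To use the same wall many times, we let the second stage supply a cost that is proportional to $\ell$ and is rescaled periodically as $\mu$ decreases.

Let $P$ be the least integer with $\gamma^{P/2}\le\gamma/8$. For $0\le l<L$ put $\mu_l=\gamma^{Pl}\mu_0$ and $q_l=(\gamma\mu_l/2)^{1/2}$. For an integer $r\ge1$ define

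$$\chi(x)=\frac{2(1+r)}{r\gamma}\,\ell(x),\qquad \Gamma_l(y,x)=r\big(2q_ly-q_l^2+q_l^2\chi(x)\big).$$

On $\mathcal S$ we have $|\chi|\le1/10$ and $\|\nabla\chi\|\le1$. Consider the linear program that minimizes $z$ subject to $z\ge\Gamma_l(y,x)$ for all $l$, and to $r$ copies of $y\ge0$. Its barrier value, divided by $\mu$, is the convex function

$$\Psi_\mu(x)=\min_{y,z}\Big\{\frac z\mu-r\ln y-\sum_l\ln\big(z-\Gamma_l(y,x)\big)\Big\}.$$

**Lemma 5.1** *Let $L\le\gamma r/100$ and $\mu\in\{\mu_l,\gamma\mu_l\}$. Then $\Psi_\mu-(1+r)(\mu_l/\mu)\ell$ has gradient and Hessian $O(L)$ on $\mathcal S$.*

**Proof.** Substitute $z=\Gamma_l+\mu w$. Up to a constant, the function to be minimized becomes

$$\frac{\Gamma_l(y,x)}\mu-r\ln y+w-\ln w-\sum_{i\ne l}\ln(D_i+\mu w), \tag{5.2}$$

where

$$D_i=\Gamma_l-\Gamma_i=r(q_i-q_l)\big[(q_i+q_l)(1-\chi)-2y\big].$$

Let $y^*=\mu/(2q_l)$, which equals $q_l/\gamma$ or $q_l$. Suppose $0.9y^*\le y\le1.1y^*$. Consecutive values of $q_i$ have ratio at most $\gamma/8$, and so $D_i\ge\frac r3\max(q_i,q_l)^2$. Consequently,

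$$\frac{|\partial_yD_i|}{D_i}\le\frac6{q_l},\qquad \frac\mu{D_i}\le\frac6{\gamma r},\qquad \frac{\|\nabla_xD_i\|}{D_i}\le3. \tag{5.3}$$

The derivative of the first two terms of (5.2) in $y$ is $r/y^*-r/y$. At the ends of the interval its absolute value is at least $\gamma r/(11q_l)$, which exceeds $6L/q_l$. The derivative of (5.2) in $w$ is negative at $w=1/2$ and positive at $w=2$. So the minimizer lies inside this rectangle, and (5.3) holds there.

The gradient of $\Psi_\mu$ is the partial gradient of (5.2) in $x$. The Hessian of $\Psi_\mu$ lies between zero and the partial Hessian of (5.2) in $x$. The first term of (5.2) contributes $(rq_l^2/\mu)\nabla\chi=(1+r)(\mu_l/\mu)\nabla\ell$ to the gradient. By (5.3), the sum contributes $O(L)$ to both derivatives. □

**Proof of Theorem 2.2.** Put $r=\lfloor\hat n/8\rfloor$ and $\Lambda=\omega^2K(1+r)$. Let $L$ be the number of integers $l\ge0$ with $\mu_l>\epsilon$. Use the first stage of Section 5.1 with zero cost. Each scenario contains three independent blocks:

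- the linear program that defines $\Psi_\mu$;
- $r$ copies of each side of the rectangle;
- at most $r$ sides of the finite wall, each side being assigned to exactly one scenario.

Write these blocks in standard form in their slacks, and move the resulting linear term in $x$ to the first stage cost. They need at most $7r$ variables. Lemma A.1 will add at most $r$ more. We pad to $\hat n$ with variables fixed at $1$. Up to a constant,

$$K\eta(\mu,\cdot)/\mu=K(1+r)B+K\Psi_\mu-\sum_i\ln s_i .$$

Apply Lemma 5.1 with $\mu=\mu_l$ and $\mu=\gamma\mu_l$. The two functions are $\Lambda f^0$ and $\Lambda f$, with $G^0$ and $G$ as in (5.1) up to convex terms whose gradients and Hessians are $O(L/(\omega^2r))$. If $c_\gamma$ is small, then $\Lambda$ is large, $L\le\gamma r/100$, and these errors are at most $\tau^2$.

WBDA leaves each value $\mu_l$ at a central point. By Lemma 3.2 and Proposition 4.1, the next execution of Step 1 takes at least $J/160=\Omega(\kappa\omega^2K\hat n)$ steps. This happens $L\ge\ln(\mu_0/\epsilon)/(P\ln(1/\gamma))$ times. Lemma A.1 gives relatively complete recourse. □

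## 6. The Primal-Dual Long-Step Algorithm

The idea is to construct three fixed constraints such that, at every iterate, one of their slacks changes at relative speed $\Omega(\sqrt m)$. A step of length $t$ then lowers the logarithm of a complementarity product by $\Omega(mt^2)$, while the centering term restores only $O(t)$.

In this section constants may depend on $\nu$ and $\bar\sigma$ unless they are called absolute. We fix a large absolute constant $b$, then a new small constant $\kappa$, and finally $c_1$. Put

$$\theta=b/\sqrt m,\qquad J=\lceil(L/2+2)/\theta\rceil,\qquad a_j=e^{-j\theta},\qquad K=m-J-4 .$$

If $c_1$ is small, then $m$ is large and $J+4\le\kappa m$. The linear program is

$$\begin{aligned}\min\ \ &v_0+v_1+v_2+v\\ \text{s.t. }\ &u\ge0&&(K\text{ copies}),\\ &s_j:=v_{j\bmod3}-a_ju+a_j^2/2\ge0&&(0\le j\le J),\\ &v-v_k\ge0&&(k=0,1,2).\end{aligned}$$

We call the last three constraints *links*. The sides $j\equiv k \pmod 3$ form *family $k$*. By symmetry, the copies of $u\ge0$ share one multiplier $y_*$ along any run that starts on the central path. With multipliers $y_j$ for the sides and $z_k$ for the links, the dual equations are

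$$Ky_*=\sum_ja_jy_j,\qquad \sum_{j\equiv k}y_j=1+z_k,\qquad z_0+z_1+z_2=1. \tag{6.1}$$

In particular $\sum_jy_j=4$.

For each of the $m$ constraints let $w=sy$, $p=\Delta s/s$ and $q=\Delta y/y$. Then (2.3) says that $p+q=r:=\sigma\mu/w-1$, and $|r|\le1/\nu$ in the wide neighborhood. The subscript $*$ refers to the constraint $u\ge0$. Let $\Pi$ be the largest value of $|p|$ among the links.

**Lemma 6.1** *Suppose that $\nu\mu\le w\le2\mu$ for all constraints and that $a_{J-1}\le u\le a_1$. Then*

$$m\mu/5\le u^2\le m\mu/3,\qquad |p_*|=O(1),\qquad \Pi=\Omega(\sqrt m).$$

**Proof.** Choose $1\le i\le J-2$ with $a_{i+1}\le u\le a_i$. Put $\delta=a_i-a_{i+1}$, which is of order $\theta u$. Call the sides $i-1,\dots,i+2$ *near* and the others *far*. Each far side $j$ has a near side $j'$ in its family with $|a_{j'}-u|\le0.55|a_j-u|$. Hence

$$s_j\ge s_j-s_{j'}\ge(a_j-u)^2/3\qquad\text{for far }j. \tag{6.2}$$

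*Location of the iterate.* We have $Kw_*=(1+O(\kappa))m\mu$. By (6.1), $Kw_*=4u^2+u\sum_j(a_j-u)y_j$. The near terms of this sum add up to $O(\theta u)$. By (6.2) and the Cauchy–Schwarz inequality, the far terms add up to at most $(24\kappa m\mu)^{1/2}$ in absolute value. This proves the bounds on $u^2$.

For far sides, $|a_j-u|$ is at least an absolute multiple of $u\min(1,\theta|j-i|)$. Thus, with absolute constants,

$$\mu/\delta^2=O(b^{-2}),\qquad \mu\sum_{j\text{ far}}(a_j-u)^{-2}=O(b^{-2}+\kappa). \tag{6.3}$$

By (6.2), the far multipliers have sum at most $1/10$. Then (6.1) gives $y_i,y_{i+1}\ge0.9$, and the third family has a near side with $y_j\ge0.45$.

So every family has a near side with slack $O(\mu)$. Therefore $v_k=u^2/2+O(\mu+\delta^2)=u^2/2+O(\mu)$ for each $k$. Some link has $z_k\ge1/3$, and hence slack at most $6\mu$. It follows that all link slacks are $O(\mu)$. Also, $y_j\le2$ gives $s_j\ge\nu\mu/2$ for all sides.

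*The speed of $u$.* Give $\mathbb R^m$ the inner product with weights $w/\mu$. By (2.3), $q$ is orthogonal to the vector of relative slack changes of every primal direction. Thus $\|p\|\le\|r\|=O(\sqrt m)$, which gives $|p_*|=O(1)$.

Consider the primal direction that changes $u$ by $-u$ and the other four variables by $-u^2$. Its vector $e$ of relative slack changes has entries $-1$ on the copies of $u\ge0$, zero on the links, and $u(a_j-u)/s_j$ on the sides. By (6.2), (6.3) and $s_j\ge\nu\mu/2$, we have $\|e\|=O(\sqrt m)$.

The part of $r$ outside the $K$ copies has norm $O(\sqrt{\kappa m})$. Therefore

$$\langle p,e\rangle=\langle r,e\rangle\ge K(w_*/\mu-\sigma)-O(\sqrt\kappa\,m)=\Omega(m),$$

and so $\|p\|=\Omega(\sqrt m)$. On the other hand,

$$\|p\|^2=\langle p,r\rangle\le O(m|p_*|)+O(\sqrt{\kappa m})\,\|p\| .$$

Hence $|p_*|=\Omega(1)$.

*The speed of the links.* Let $k$ be the family of side $i$. Put $D_j=y_j/s_j=w_j/s_j^2$, and let $\bar a_k$ be the mean of the slopes of this family with weights $D_j$. We have $D_i\ge0.4/\mu$, and $D_j\le18\mu(a_j-u)^{-4}$ for the other members of the family. By (6.3), $|\bar a_k-a_i|$ is at most an absolute multiple of $\mu/\delta$. For large $b$ it is therefore at most $\delta/4$.

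By (2.3) and (6.1), $\sum_{j\equiv k}y_jq_j=\Delta z_k$. Substituting $q=r-p$ gives

$$\Big(\sum_{j\equiv k}D_j\Big)(\Delta v_k-\bar a_k\Delta u)=\sum_{j\equiv k}y_jr_j-\Delta z_k=O(1+\Pi).$$

So $\Delta v_k=\bar a_k\Delta u+O(\mu(1+\Pi))$. The same argument applies to the family $k'$ of side $i+1$, and $\bar a_k-\bar a_{k'}\ge\delta/2$. Since the link slacks are $O(\mu)$, we also have $\Delta v_k-\Delta v_{k'}=O(\mu\Pi)$. Consequently,

$$\delta\,|\Delta u|=O(\mu(1+\Pi)).$$

The left side is of order $\theta u^2|p_*|=\Omega(\sqrt m\,\mu)$. This proves the lemma. □

**Proof of Theorem 2.4.** On the central path, (6.1) gives $K\mu/4\le u\le K\mu/(4a_J)$. By continuity there is a central point with $u=1/2$. We start there, with $\mu=\mu_0$. Let $T$ be the first iteration at which $\mu\le e^{-L}\mu_0$.

We claim that the hypotheses of Lemma 6.1 hold at all iterates before $T$. They hold at the start. Suppose that they have held so far.

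Positivity of $1+tp$ and $1+tq$ on the fastest link forces $t=O(m^{-1/2})$. Since $\mu^+=(1-t(1-\sigma))\mu$, the steps taken so far satisfy

$$\sum t=O(L),\qquad \sum t^2=O(L/\sqrt m).$$

For every constraint,

$$w^+=(1-t)w+t\sigma\mu+t^2wpq,\qquad pq\le r^2/4 .$$

So one step multiplies $\max w/\mu$ by at most $1+O(t^2)$. For small $c_1$ this maximum remains at most $2$.

The bounds on $u^2/\mu$, applied at the start and at the current iterate, give $0.38e^{-L/2}\le u\le0.65$. One step changes $u$ by a factor $1+O(m^{-1/2})$, so $u^+\in[a_{J-1},a_1]$. This proves the claim.

Let $\Phi$ be the sum of $\ln w$ over the three links. We have $w^+/w=1+tr+t^2pq$ and $pq\le(r^2-p^2)/2$. Lemma 6.1 therefore gives

$$\Phi^+-\Phi\le O(t)-\Omega(mt^2).$$

Initially $\Phi=3\ln\mu_0$. At iteration $T$ we have $\Phi\ge3\ln(\nu\mu_T)$ and $L\le\ln(\mu_0/\mu_T)\le L+1$. Summing over the iterations gives $\sum t^2=O(L/m)$. The reduction of $\mu$ requires $\sum t\ge L/2$. By the Cauchy–Schwarz inequality,

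$$T\ge\frac{(\sum t)^2}{\sum t^2}=\Omega(mL).\qquad\square$$

## 7. Concluding Remarks

The factor $K$ in the unconditional long-step bound of [9] is not an artifact of the analysis. It appears with a two dimensional first stage and simple recourse. A scenario independent bound for WBDA therefore needs some hypothesis on the problem, such as the one in [9]. On the instances of Theorem 2.1 with fixed $\gamma$, the short-step algorithm achieves the same reduction of $\mu$ in $O(\sqrt K)$ steps. Theorem 2.4 gives the same separation for primal-dual methods. These are worst case results, and they do not conflict with the computational experience in [10].

Several cases remain open. Theorems 2.1 and 2.2 cover Rules D and E, but not arbitrary inexact line searches. We obtain the factor $\ln(\mu_0/\epsilon)$ for WBDA only when $\hat n$ grows with it. Theorem 2.4 does not cover corrector steps or centering parameters that tend to one, both of which can lead to $O(\sqrt m\ln(\mu_0/\epsilon))$ bounds.

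## Appendix

### A Complete Recourse

**Lemma A.1** *In the programs of Section 5 with a finite wall, replace each constraint $y=s_i(x)$ by $y^+-y^-=s_i(x)$, with cost $My^-$. For all sufficiently large $M$, the conclusion of Proposition 4.1 holds from every central point at each of the finitely many updates considered, with $1/20$ in place of $1/10$.*

In Theorem 2.1 we treat the constraints $y=1$ in the same way, which changes $\eta$ only by a constant.

**Proof.** Fix $\mu$, and let $\psi_M(s)$ be the barrier value of the new block divided by $\mu$. Its multiplier $z=-\psi_M'(s)\in(0,M/\mu)$ satisfies

$$s=\frac1z-\frac1{M/\mu-z},\qquad \psi_M''(s)=\Big(\frac1{z^2}+\frac1{(M/\mu-z)^2}\Big)^{-1}.$$

Up to additive constants, $\psi_M$ therefore converges to $-\ln s$ in $C^2$ on compact subsets of $(0,\infty)$. So the new functions $F_M$ converge to the original function $F$ in the same sense.

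The function $F$ has a positive definite Hessian and tends to infinity at the boundary of its bounded domain. By convexity, the minimizers of $F_M$ converge to the minimizer of $F$. For the same reason, the Newton maps of Rules D and E converge locally uniformly away from that minimizer.

Suppose that the conclusion fails for a sequence $M\to\infty$. Passing to a subsequence, we may fix the update, the rule and the iteration at which it fails. By (2.1), the initial central points eventually lie in a compact subset of the domain of $F$. A further subsequence converges to a point that is central for the original problem. The finitely many subsequent iterates converge to those of the original problem. Their gaps in $F_M$ then eventually exceed $\Lambda/20$ by Proposition 4.1, and by (2.1) none of them is central. This is a contradiction. □
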